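# HAUSDORFF MEASURE, GENERIC COMPACTNESS AND THE APPROXIMATE SUBDIFFERENTIAL OF COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $2\leqslant p<\infty$ and let $T$ be a compact metric space. We show that $\mathcal H^{p-1}(T)=0$ if and only if every Lipschitz family of coercive lower semicontinuous minimisation problems on $\ell_p^*$, indexed by $T$, is made solvable for all parameters by a single linear perturbation. The method determines the dimensions of the subspaces of $\ell_p$ on whose generic translates continuous convex functions are Fréchet differentiable almost everywhere. It also gives the approximate subdifferential chain rule, with no compactness hypothesis, for a continuous convex function composed with a generic translate of a locally Lipschitz mapping $\mathbb R^n\to\ell_p$, provided $n\leqslant p-1$. In $\ell_2$ this restriction on $n$ is necessary.

## 0. Introduction

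Consider the problem

$$(\mathcal P_v)\qquad \text{minimise } g(x)\quad\text{subject to } x\in C \text{ and } G(x)+v\in D,$$

where $g\colon X\to\mathbb R$ and $G\colon X\to Y$ are locally Lipschitz, $X$ and $Y$ are Banach spaces, $C$ is closed and $D$ is closed and convex. Under metric regularity a local solution minimises locally the function $g+k\,d(\cdot,C)+k\,d(G(\cdot)+v,D)$ for large $k$. Lagrange multipliers then follow from the chain rule for the approximate subdifferential,

$$(1)\qquad \partial_A(f\circ F)(x)\subset\bigcup_{y^*\in\partial_Af(F(x))}\partial_A(y^*\circ F)(x).$$

Extending a theorem of Ioffe [11], Jourani and Thibault [14] proved (1) for strongly compactly Lipschitzian mappings $F$. Later treatments also impose a compactness condition on $F$ (see [12, Section 7.3]).

This condition serves to pass to the limit in $y_i^*\circ F$ when subgradients $y_i^*$ of $f$ converge only weak-star. It is unnecessary at points where the subgradients cluster in norm, and we call $f$ *compact* at such points. A continuous convex function on an Asplund space is compact at a generic point. But the solution of $(\mathcal P_v)$ moves with $v$, so we need compactness along a whole translate $F(X)+v$. Our aim is to find how large a set can be translated off the points where compactness is lost.

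Suppose that $Y$ is asymptotically $p$-smooth, $1<p<\infty$. Examples are $\ell_p$, Hilbert spaces with $p=2$, and $c_0$ with any $p$. We prove three results.

**A parametric variational principle** (Theorem 2.3). Let $J(t,\cdot)$ be coercive lower semicontinuous functions on $Y^*$, uniformly Lipschitz in a parameter $t$ from a compact metric space $T$. If $\mathcal H^{p-1}(T)=0$, then for generic $v\in Y$ all the functions $J(t,\cdot)-\langle\cdot,v\rangle$ attain their minima. For $Y=\ell_p$, $p\geqslant2$, this is exact: if $\mathcal H^{p-1}(T)>0$, there is a family for which no $v$ works.

**Differentiability along subspaces** (Theorem 2.9). If $Y$ is separable and $n<2(p-1)$, a continuous convex function is Fréchet differentiable almost everywhere on a generic translate of any $n$-dimensional subspace. If $Y=\ell_p$, $n\geqslant2(p-1)$ and $(p,n)\neq(3/2,1)$, it can be nondifferentiable almost everywhere on every translate. In $\ell_2$ the change occurs between lines and planes.

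**The chain rule** (Theorems 3.2 and 3.4). Let $F\colon\mathbb R^n\to Y$ be any locally Lipschitz mapping, and let $\varphi(x,y)$ be locally Lipschitz and convex in $y$. If $n<p-1$, then for generic $v$ formula (1) holds at every point for $\varphi(x,F(x)+v)$. In $\ell_p$ this is false for every $n\geqslant p-1$. For $f(F(x)+v)$ with $f$ continuous and convex, $n=p-1$ is also allowed when $Y$ has the Radon–Nikodým property. In $\ell_2$ this last statement holds exactly when $n=1$.

When $T$ is a point, the variational principle goes back to Asplund [1], Ekeland and Lebourg [6] and Stegall [20]. The parametric principles in [4, 8] assume convexity and let the perturbation vary with the parameter. Generic shifts of composite problems are studied in [5] for semialgebraic data in finite dimensions. Lindenstrauss and Preiss [15] proved that convex functions on spaces with separable dual are Fréchet differentiable almost everywhere on typical smooth infinite-dimensional surfaces, and [16] relates asymptotic smoothness to the dimension of typical surfaces that meet porous sets in null sets. There the surfaces may be deformed, whereas here they are only translated.

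Our positive results rest on a covering inequality, proved by a maximisation in the spirit of Bang's plank theorem [2] and of [6]. The counterexamples use an idea of Matoušek and Matoušková [17], who constructed a norm on $\ell_2$ that is Fréchet differentiable only on an Aronszajn null set: one cuts holes in ever new coordinate directions and measures their finite-dimensional sections. The recursion in Lemma 1.4 is what reaches the critical exponent.

## 1. Preliminaries

All Banach spaces are real. We write $B_Y$ for the closed unit ball of $Y$, $B(y,r)$ for a closed ball, $\operatorname{cof}(Y)$ for the family of closed subspaces of finite codimension, and $|\cdot|$ for the Euclidean norm. A property holds for *generic* $v$ if it holds outside a meagre set. Throughout, $1<p<\infty$.

The $s$-dimensional Hausdorff measure is denoted by $\mathcal H^s$. A compact metric space $T$ with $\mathcal H^s(T)=0$ has finite covers by balls of radii $\rho_j>0$ with $\sum\rho_j^s$ arbitrarily small. If $\mathcal H^s(T)>0$, there is $\kappa>0$ such that no countable family of closed balls with $\sum\rho_j^s\leqslant\kappa$ covers $T$.

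The symbols $\partial$, $\hat\partial$ and $\partial_A$ denote the convex, Fréchet and approximate subdifferentials. For locally Lipschitz $h$ put
$$d^-h(x;u)=\liminf_{t\downarrow0}t^{-1}(h(x+tu)-h(x)).$$
By [10] (see [14, Proposition 1.6]), $x^*\in\partial_Ah(\bar x)$ if and only if, for every finite-dimensional subspace $L$ and every $\varepsilon>0$, there is $x\in B(\bar x,\varepsilon)$ with

$$\langle x^*,u\rangle\leqslant d^-h(x;u)+\varepsilon\|u\|\qquad\text{for all }u\in L.\tag{1.1}$$

**Definition 1.1.** $Y$ is *asymptotically $p$-smooth* if there is $C_Y>0$ such that, for all $y\in Y$ and $\eta>0$, some $W\in\operatorname{cof}(Y)$ satisfies
$$\|y+\eta u\|^p\leqslant\|y\|^p+C_Y\eta^p\qquad\text{for all }u\in B_W.$$

This says that the modulus of asymptotic uniform smoothness has power type $p$. Such spaces are Asplund [13].

**Example.** For $\ell_p$, and for $c_0$ with any $p$, take for $W$ the vectors whose first $m$ coordinates vanish, with $m$ large. For a Hilbert space and $p=2$ take $W=y^\perp$. The spaces $L^r$, $1<r<\infty$, qualify with $p=\min(r,2)$.

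**Definition 1.2.** Let $f\colon Y\to\mathbb R$ be continuous and convex. A sequence $(\xi_i)$ in $Y^*$ *supports* $f$ at $y$ if, for some $r>0$,
$$\sup_{\|h\|\leqslant r}\big(f(y)+\langle\xi_i,h\rangle-f(y+h)\big)\to0.$$
We call $f$ *compact* at $y$ if every such sequence has a norm convergent subsequence. We call $f$ *$\varepsilon$-rough* at $y$ if some such sequence satisfies $\|\xi_i-\xi_j\|\geqslant3\varepsilon$ for $i\neq j$.

Compactness in this sense is a form of the continuity property of subdifferentials studied by Giles and Moors [9].

**Remarks.**

(1) By convexity, the supporting condition holds for every $r$ once it holds for one. Hence these notions depend only on $f$ near $y$. If $f$ is $k$-Lipschitz near $y$, supporting sequences satisfy $\limsup\|\xi_i\|\leqslant k$.

(2) If $f$ is not compact at $y$, it is $(1/m)$-rough at $y$ for some integer $m$.

(3) Let $\varphi(t,y)$ be locally Lipschitz and convex in $y$. If $(t_i,y_i)\to(t,y)$ and $\xi_i\in\partial\varphi(t_i,\cdot)(y_i)$, then $(\xi_i)$ supports $\varphi(t,\cdot)$ at $y$.

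(4) By Šmulyan's criterion, $f$ is Fréchet differentiable at $y$ if and only if it is Gâteaux differentiable and compact at $y$.

For a continuous convex $\Phi$ and $\eta,c>0$ put
$$P(\Phi,\eta,c)=\Big\{v\in Y:\ \sup_{u\in B_W}\Phi(v+\eta u)\geqslant\Phi(v)+c\eta\ \text{ for all }W\in\operatorname{cof}(Y)\Big\}.$$
These sets will play the part of planks of width $\eta$.

**Lemma 1.3.** *Let $f$ be $\varepsilon$-rough at $y$, with sequence $(\xi_i)$, and let $W\in\operatorname{cof}(Y)$. Then $\|\xi_i|_W\|>\varepsilon$ for all large $i$. Consequently $y\in P(f,\eta,\varepsilon)$ for every $\eta>0$.*

**Proof:** We have $\|\xi_i|_W\|=d(\xi_i,W^\perp)$, and $W^\perp$ is finite dimensional. If infinitely many $\xi_i$ were within $\varepsilon$ of $W^\perp$, their nearest points would form a bounded, infinite, $\varepsilon$-separated subset of $W^\perp$. This is impossible. The last assertion follows from the supporting condition with $r=\eta$. ∎

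The next lemma produces all our counterexamples. It applies to exponents $s$ such that

$$s\geqslant p-1\ \text{ if } p\geqslant2,\qquad s>p-1\ \text{ if }p<2.\tag{1.2}$$

Let $(e_j)$ be the usual basis of $\ell_p$ and $\pi_j$ the projection onto the first $j$ coordinates, with $\pi_0=0$.

**Lemma 1.4.** *Let $s$ satisfy (1.2) and let $0<\kappa\leqslant1$. There is a convex function $\gamma\geqslant0$ on $\ell_p$, bounded on bounded sets, such that the functions $a_j(w)=\gamma(\pi_{j-1}w)+w_j$ satisfy*
$$\sum_{j\geqslant1}\big(a_j(w)-\gamma(w)\big)_+^s\leqslant\kappa\qquad\text{for all }w\in\ell_p.\tag{1.3}$$

**Proof:** Since $\kappa\leqslant1$, inequality (1.3) for one exponent implies it for all larger ones.

Let $p\geqslant2$ and $s=p-1$. Put $\gamma_0=0$ and
$$\gamma_j(w)=\min\Big\{r\geqslant0:\ \sum_{i\leqslant j}\big(\gamma_{i-1}(w)+w_i-r\big)_+^{p-1}\leqslant\kappa\Big\}.$$
The function $t\mapsto t_+^{p-1}$ is convex and nondecreasing. By induction the epigraph of $\gamma_j$ is therefore convex. Also $\gamma_j$ depends only on $\pi_jw$, and $\gamma_j(w)\geqslant\gamma_{j-1}(w)$ with equality when $w_j=0$.

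Fix $w$, write $\gamma_j$ for $\gamma_j(w)$, and put $E_j(r)=\sum_{i\leqslant j}(\gamma_{i-1}+w_i-r)_+^p$. The definition of $\gamma_j$ gives $E_j'(r)\leqslant-p\kappa$ for $0\leqslant r<\gamma_j$. Hence
$$E_j(\gamma_j)+p\kappa(\gamma_j-\gamma_{j-1})\leqslant E_j(\gamma_{j-1})=E_{j-1}(\gamma_{j-1})+(w_j)_+^p.$$
Summing, we get $p\kappa\,\gamma_j(w)\leqslant\|w\|^p$. So $\gamma=\lim\gamma_j$ is convex and bounded on bounded sets, and $\gamma\circ\pi_j=\gamma_j$. Inequality (1.3) follows from $\gamma\geqslant\gamma_j$ and the definition of $\gamma_j$.

Now let $p<2$ and $p-1<s<p$. Take $\gamma(w)=\lambda\|w\|^p$ with $\lambda\geqslant1$, and put $\tau_j=\sum_{i\geqslant j}|w_i|^p$. Then $a_j(w)-\gamma(w)=w_j-\lambda\tau_j$. If this is positive, then $\tau_j\geqslant w_j^p>\tau_j^p$, so $\tau_j<1$, and
$$(w_j-\lambda\tau_j)^s\leqslant w_j^p(\lambda\tau_j)^{s-p}\leqslant\lambda^{s-p}\int_{\tau_{j+1}}^{\tau_j}x^{s-p}\,dx.$$
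The sum in (1.3) is thus at most $\lambda^{s-p}/(s-p+1)$, which is less than $\kappa$ for large $\lambda$. ∎

**Remark.** The functions $\gamma$ and $a_j$ are continuous and convex, and $a_j(w)\to\gamma(w)$ for every $w$. The domain of the conjugate $a_j^*$, and so every subgradient of $a_j$, lies in
$$H_j=\{\xi\in\ell_p^*:\ \langle\xi,e_j\rangle=1,\ \langle\xi,e_i\rangle=0\text{ for }i>j\}.$$
Distinct sets $H_j$ are at distance at least $1$ from each other.

We finish with two known results. A mapping $F$ is *strongly compactly Lipschitzian* at $\bar x$ if, for $x$ near $\bar x$, $h$ near $0$ and small $t>0$,
$$t^{-1}(F(x+th)-F(x))\in R(h)+\|h\|\,r(x,th)B_Y.$$
Here $R$ is upper semicontinuous with nonempty norm compact values, $R(0)=\{0\}$, and $r(x,h)\to0$ as $(x,h)\to(\bar x,0)$.

**Theorem 1.5.** [14] *Formula (1) holds at $x$ if $F$ is strongly compactly Lipschitzian at $x$ and $f$ is Lipschitz near $F(x)$.*

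**Theorem 1.6.** [7] *On an Asplund space let $h_1$ be locally Lipschitz and $h_2$ lower semicontinuous, and let $h_1+h_2$ have a finite local minimum at $z$. For every $\delta>0$ there are $z_i\in B(z,\delta)$ and $z_i^*\in\hat\partial h_i(z_i)$, $i=1,2$, with $\|z_1^*+z_2^*\|\leqslant\delta$.*

## 2. The main result

From now on $Y$ is asymptotically $p$-smooth.

**Proposition 2.1.** *Let $\Phi_1,\dots,\Phi_N$ be continuous convex functions on $Y$ which are $k$-Lipschitz on $B=B(v_0,R)$, and let $0<\eta_j\leqslant R/2$. If $B\cap\bigcup_jP(\Phi_j,\eta_j,c)$ is dense in $B$, then*
$$\sum_j\eta_j^{p-1}\geqslant\frac{c}{3C_Yk}\Big(\frac R2\Big)^{p-1}.$$

**Proof:** We may take $v_0=0$. Put $\lambda_j=3C_Y\eta_j^{p-1}/c$ and
$$\Psi(v)=\sum_j\lambda_j\Phi_j(v)-\|v\|^p.$$
Suppose that the conclusion fails, that is, $k\sum\lambda_j<(R/2)^{p-1}$. On $B$ we have
$$\Psi(v)-\Psi(0)\leqslant\|v\|\Big(k\sum\lambda_j-\|v\|^{p-1}\Big).$$
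So there is $\delta>0$ with $\Psi(v)\leqslant\Psi(0)-\delta$ whenever $R/2\leqslant\|v\|\leqslant R$. We may assume that $\delta\leqslant C_Y\eta_j^p$ for all $j$. By density, choose $j$ and $v\in B\cap P(\Phi_j,\eta_j,c)$ with $\Psi(v)>\sup_B\Psi-\delta$. Then $\|v\|<R/2$.

Take the subspace given by Definition 1.1 for $v$ and $\eta_j$. Intersect it with the kernel of one subgradient of each $\Phi_i$ at $v$, and call the result $W$. Then $\Phi_i(v+\eta_ju)\geqslant\Phi_i(v)$ for all $i$ and all $u\in W$. Some $u\in B_W$ satisfies $\Phi_j(v+\eta_ju)\geqslant\Phi_j(v)+\frac23c\eta_j$. Therefore
$$\Psi(v+\eta_ju)-\Psi(v)\geqslant\tfrac23c\lambda_j\eta_j-C_Y\eta_j^p=C_Y\eta_j^p\geqslant\delta.$$
Since $v+\eta_ju\in B$, this contradicts the choice of $v$. ∎

**Definition 2.2.** Let $(T,d)$ be a compact metric space. A *Lipschitz family* over $T$ is a function $J\colon T\times Y^*\to\mathbb R\cup\{+\infty\}$ such that

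(a) each $J(t,\cdot)$ is norm lower semicontinuous;

(b) $J(t,\xi)\leqslant J(t',\xi)+d(t,t')$ for all $t,t',\xi$;

(c) $J^*(t,v)=\sup_\xi\big(\langle\xi,v\rangle-J(t,\xi)\big)$ is finite for all $t\in T$ and $v\in Y$.

Condition (c) is what we mean by coercivity. We say that $v\in Y$ *solves* $J$ if $J(t,\cdot)-\langle\cdot,v\rangle$ attains its minimum for every $t\in T$.

**Theorem 2.3.** *Let $T$ be a compact metric space. Consider the assertions:*

(i) *$\mathcal H^{p-1}(T)=0$;*

(ii) *for every locally Lipschitz $\varphi\colon T\times Y\to\mathbb R$ which is convex in the second variable, and for generic $v$, the function $\varphi(t,\cdot)$ is compact at $v$ for all $t\in T$;*

(iii) *every Lipschitz family over $T$ is solved by generic $v$;*

(iv) *every Lipschitz family over $T$ is solved by at least one $v$.*

*Then* (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). *If $Y=\ell_p$ with $p\geqslant2$, all four are equivalent. If $Y=\ell_p$ with $p<2$, then* (iv) *implies that $T$ has Hausdorff dimension at most $p-1$.*

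**Proof:** (1) (i) ⇒ (ii). Let $E_\varepsilon$ be the set of $v$ at which some $\varphi(t,\cdot)$ is $\varepsilon$-rough. It suffices to show that $E_\varepsilon$ is nowhere dense. Suppose that it is dense in $B=B(v_0,R)$. Since $T$ is compact, we may shrink $R$ so that $\varphi$ is $k$-Lipschitz on $T\times B(v_0,2R)$.

Cover $T$ by finitely many balls $B(t_j,\rho_j)$, and put $\Phi_j=\varphi(t_j,\cdot)$ and $\eta_j=4k\rho_j/\varepsilon$. By (i), the cover can be chosen with $\sum\eta_j^{p-1}$ as small as we wish, and in particular with all $\eta_j\leqslant R/2$.

Let $\varphi(t,\cdot)$ be $\varepsilon$-rough at $v\in B$, with $t\in B(t_j,\rho_j)$. By Lemma 1.3, for every $W\in\operatorname{cof}(Y)$,
$$\sup_{u\in B_W}\Phi_j(v+\eta_ju)-\Phi_j(v)\geqslant\varepsilon\eta_j-2k\rho_j=\varepsilon\eta_j/2.$$
So the sets $P(\Phi_j,\eta_j,\varepsilon/2)$ cover $E_\varepsilon\cap B$. This contradicts Proposition 2.1.

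(2) (ii) ⇒ (iii) ⇒ (iv). Each $J^*(t,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. Also $J^*$ is $1$-Lipschitz in $t$. It is therefore locally bounded and locally Lipschitz. Every minimising sequence of $J(t,\cdot)-\langle\cdot,v\rangle$ supports $J^*(t,\cdot)$ at $v$. For $v$ as in (ii) it has a norm convergent subsequence, whose limit is a minimiser by lower semicontinuity. This proves (iii), and (iv) follows from Baire's theorem.

(3) Let $Y=\ell_p$ and suppose that $\mathcal H^s(T)>0$ for some $s$ satisfying (1.2). We show that (iv) fails, which proves the remaining statements.

Choose $\kappa\in(0,1]$ such that balls with $\sum\rho_j^s\leqslant\kappa$ cannot cover $T$. Take $\gamma$ and $a_j$ from Lemma 1.4, and a sequence $(t_j)$ every tail of which is dense in $T$. Define
$$J(t,\xi)=a_j^*(\xi)+d(t,t_j)\ \text{ if }\xi\in H_j,\qquad J(t,\xi)=+\infty\ \text{ if }\xi\notin\textstyle\bigcup_jH_j.$$
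The sets $H_j$ are closed and uniformly separated, so $J(t,\cdot)$ is lower semicontinuous. Moreover
$$J^*(t,w)=\sup_j\big(a_j(w)-d(t,t_j)\big).$$
This is at most $\gamma(w)+1$ by (1.3). It is at least $\gamma(w)$, as one sees along a subsequence with $t_j\to t$. Thus $J$ is a Lipschitz family.

Let $w\in\ell_p$. By (1.3) the sets $\{t:d(t,t_j)\leqslant a_j(w)-\gamma(w)\}$ do not cover $T$. For $t$ outside their union, and for all $j$ and $\xi\in H_j$,
$$\langle\xi,w\rangle-J(t,\xi)\leqslant a_j(w)-d(t,t_j)<\gamma(w)\leqslant J^*(t,w).$$
The supremum defining $J^*(t,w)$ is not attained, so $w$ does not solve $J$. ∎

For the translates of a single convex function, flatness of the parameter set improves the estimate. An *$n$-dimensional plate of size $\sigma>0$ and thickness $\theta\in(0,1]$* is a set
$$M=\{a+St+y_0:\ |t|\leqslant1,\ \|y_0\|\leqslant\theta\sigma\},$$
where $a\in Y$ and $S\colon\mathbb R^n\to Y$ is linear with $\|S\|\leqslant\sigma$.

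**Proposition 2.4.** *Let $f$ be convex and $k$-Lipschitz on $Y$, let $M$ be such a plate, and put $\eta=5k\theta\sigma/\varepsilon$. The set of $v$ such that $f$ is $\varepsilon$-rough at some point of $M+v$ is covered by at most $5^n\theta^{-n/2}$ sets $P(\Phi,\eta,\varepsilon/2)$, with each $\Phi$ convex and $k$-Lipschitz.*

**Proof:** The ball of radius $2$ in $\mathbb R^n$ has a $\sqrt\theta$-net with at most $5^n\theta^{-n/2}$ points. For $z$ in this net put
$$\Phi_z(v)=\min_{|t'|\leqslant1}\Big(f(v+a+St')+\frac{k\sigma}2|t'-z|^2\Big).$$
This function is convex and $k$-Lipschitz.

Let $f$ be $\varepsilon$-rough at $y=v+a+St+y_0\in M+v$, with sequence $(\xi_i)$. Passing to a subsequence, we have $S^*\xi_i\to k\sigma b$ with $|b|\leqslant1$. Choose $z$ in the net with $|z-t-b|^2\leqslant\theta$. Taking $t'=t$ gives
$$\Phi_z(v)\leqslant f(y)+k\theta\sigma+\frac{k\sigma}2|z-t|^2.$$
Uniformly for $\|h\|\leqslant\eta$ and $|t'|\leqslant1$, the supporting condition gives
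$$f(v+h+a+St')\geqslant f(y)+\langle\xi_i,h\rangle+k\sigma\langle b,t'-t\rangle-k\theta\sigma-o(1)$$
as $i\to\infty$. Furthermore
$$\langle b,t'-t\rangle+\tfrac12|t'-z|^2\geqslant\tfrac12|z-t|^2-\tfrac12|z-t-b|^2\geqslant\tfrac12|z-t|^2-\tfrac12\theta.$$
These three inequalities yield
$$\Phi_z(v+h)-\Phi_z(v)\geqslant\langle\xi_i,h\rangle-\tfrac52k\theta\sigma-o(1).$$
Since $\frac52k\theta\sigma=\varepsilon\eta/2$, Lemma 1.3 shows that $v\in P(\Phi_z,\eta,\varepsilon/2)$. ∎

**Definition 2.5.** A subset of $Y$ is *$p$-thin* if it is covered by countably many sets of the following kinds:

(a) compact sets of zero $\mathcal H^{p-1}$-measure;

(b) affine subspaces of dimension $n<2(p-1)$;

(c) when $n=p-1$ is an integer, images of locally Lipschitz mappings $\mathbb R^n\to Y$ which are differentiable almost everywhere.

**Remark.** Every locally Lipschitz image of $\mathbb R^n$ is $p$-thin if $n<p-1$, by (a). The same holds for $n=p-1$ if $Y$ has the Radon–Nikodým property, since the differentiability in (c) is then automatic [3].

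**Theorem 2.6.** *Let $f\colon Y\to\mathbb R$ be continuous and convex, and let $K\subset Y$ be $p$-thin. For generic $v$, the function $f$ is compact at every point of $K+v$.*

**Proof:** For sets of kind (a), apply Theorem 2.3 to $\varphi(t,v)=f(t+v)$. It remains to treat a compact subset $K$ of a subspace of kind (b), and $K=F(Q)$ with $F$ as in (c) and $Q$ a cube.

Define the *weight* of an $n$-dimensional plate to be $\theta^{-n/2}(\theta\sigma)^{p-1}$. We claim that $K$ has finite covers by such plates with arbitrarily small total weight. In case (b) one plate suffices: fix $\sigma$ and let $\theta\to0$.

In case (c), let $m>0$ be a Lipschitz constant of $F$ on an open cube $Q'\supset Q$, and fix $\theta$. If $F$ is differentiable at $x\in Q$ and $r$ is small, then $F(B(x,r))$ lies in a plate of size $mr$ and thickness $\theta$, with $S=rF'(x)$. Its weight is $\theta^{n/2}m^nr^n$. By Vitali's theorem, the interiors of a disjoint family of such balls in $Q'$ cover almost all of $Q$.

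Cover the remaining null set by open balls in $Q'$ with $\sum r^n\leqslant\theta^{n/2}$. The image of each lies in a plate with $S=0$, size $mr$ and thickness $1$, whose weight is $m^nr^n$. A finite subcover of $Q$ now gives total weight $O(\theta^{n/2})$. This proves the claim.

Suppose that the set of $v$ for which $f$ is $\varepsilon$-rough somewhere on $K+v$ is dense in $B(v_0,R)$. After shrinking $R$, the function $f$ is $k$-Lipschitz on an open set containing $K+B(v_0,R)$. Replacing $f$ by its infimal convolution with $k\|\cdot\|$ does not change it there, and makes it $k$-Lipschitz on $Y$.

By Proposition 2.4, a dense subset of $B(v_0,R)$ is covered by finitely many sets $P(\Phi_j,\eta_j,\varepsilon/2)$, where $\sum\eta_j^{p-1}$ is at most $5^n(5k/\varepsilon)^{p-1}$ times the total weight. For small total weight this contradicts Proposition 2.1. ∎

The one-point case of the next corollary is due to Stechkin [19].

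**Corollary 2.7.** *Let $A$ be a nonempty closed set and $\Gamma$ a rectifiable curve in a Hilbert space. For generic $v$, every point of $\Gamma+v$ has a nearest point in $A$.*

**Proof:** The curve $\Gamma$ is $2$-thin. Apply Theorem 2.6 to $f(y)=\sup_{a\in A}(\langle a,y\rangle-\frac12\|a\|^2)$. A minimising sequence for $d(y,A)$ supports $f$ at $y$, so it has a convergent subsequence when $f$ is compact at $y$. ∎

We turn to the sharpness of the bound $2(p-1)$.

**Proposition 2.8.** *Let $\alpha\in\{1,2\}$, let $s=n/\alpha$ satisfy (1.2), and take $\kappa,\gamma,a_j$ as in Lemma 1.4. Let $(t_j)$ be dense in $\mathbb R^n$ and put*
$$\psi(t,w)=\sup_j\big(a_j(w)-|t-t_j|^\alpha\big),\qquad(t,w)\in\mathbb R^n\times\ell_p.$$

(a) *$\psi$ is locally Lipschitz, convex in $w$ and $2$-Lipschitz in $t$, and $\gamma(w)\leqslant\psi(t,w)\leqslant\gamma(w)+1$.*

(b) *For every $w$, the set $\{t:\psi(t,w)>\gamma(w)\}$ has measure at most $2^n\kappa$.*

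(c) *If $\alpha=2$, then $f(t,w)=\psi(t,w)+|t|^2$ is convex, and it is not compact at any point where $\psi(t,w)=\gamma(w)$.*

**Proof:** Taking a subsequence with $t_j\to t$ shows that $\psi(t,w)\geqslant\gamma(w)$. With $\delta_j=(a_j(w)-\gamma(w))_+\leqslant1$ we therefore have
$$\psi(t,w)=\gamma(w)+\sup_j\big(\delta_j-|t-t_j|^\alpha\big)_+.$$
This gives the bounds in (a) and the Lipschitz constant in $t$. Convexity in $w$ and local boundedness give the local Lipschitz property.

The set in (b) is a union of balls of radii $\delta_j^{1/\alpha}$, so (b) follows from (1.3).

In (c), $f$ is the supremum of the convex functions $f_j(t,w)=a_j(w)+2\langle t,t_j\rangle-|t_j|^2$. If $\psi(t,w)=\gamma(w)$, then $f_j(t,w)\to f(t,w)$ along a subsequence with $t_j\to t$. Subgradients of these $f_j$ at $(t,w)$ support $f$ there. Their second components lie in distinct sets $H_j$, so no subsequence converges. ∎

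**Theorem 2.9.** *Let $E$ be a subspace of $Y$ of finite dimension $n\geqslant1$.*

(a) *Suppose that $Y$ is separable and $n<2(p-1)$. Every continuous convex function on $Y$ is Fréchet differentiable almost everywhere on $E+v$, for generic $v$.*

(b) *Suppose that $Y=\ell_p$, $n\geqslant2(p-1)$ and $(p,n)\neq(3/2,1)$. There is a continuous convex function on $Y$ which, for every $v$, is neither compact nor Fréchet differentiable at almost every point of $E+v$.*

**Proof:** (a) By Mazur's theorem, for generic $v$ all the continuous convex functions $v\mapsto\int_{E\cap mB_Y}f(v+t)\,dt$, $m\in\mathbb N$, are Gâteaux differentiable at $v$. Fix such a $v$ and $h\in Y$. The nonnegative function $t\mapsto f'(v+t;h)+f'(v+t;-h)$ has integral zero on each $E\cap mB_Y$, so it vanishes almost everywhere. Letting $h$ run through a countable dense set, we find that $f$ is Gâteaux differentiable almost everywhere on $E+v$. Now use Theorem 2.6 and Remark (4) after Definition 1.2.

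(b) Up to isomorphism, $Y=\mathbb R^n\times\ell_p$ and $E=\mathbb R^n\times\{0\}$. The hypotheses say that $s=n/2$ satisfies (1.2). Let $f^{(m)}$ be the function of Proposition 2.8(c) with $\kappa=1/m$. Choose $c_m>0$ with $c_mf^{(m)}\leqslant2^{-m}$ on $mB_Y$, and put $f=\sum c_mf^{(m)}$.

Adding a fixed subgradient of the other terms to a supporting sequence of one term gives a supporting sequence of $f$. So $f$ is not compact wherever some $f^{(m)}$ is not compact. By Proposition 2.8, on each translate of $E$ the remaining points lie in a set of measure at most $2^n/m$, for every $m$. ∎

## 3. The chain rule

We first show that compactness of the outer function can replace compactness of the inner mapping. The argument is the usual fuzzy calculus in Asplund spaces.

**Proposition 3.1.** *Let $X$ be a Banach space, $Z$ an Asplund space, and let $G\colon X\to Z$ and $h\colon Z\to\mathbb R$ be locally Lipschitz. Suppose that every sequence $z_i^*\in\hat\partial h(z_i)$ with $z_i\to G(\bar x)$ has a norm convergent subsequence. Then (1) holds for $h\circ G$ at $\bar x$.*

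**Proof:** Let $\Delta$ be the set of norm limits of such sequences. By the hypothesis, $\Delta$ is norm compact and $d(z_i^*,\Delta)\to0$ along every such sequence. By (1.1), $\Delta\subset\partial_Ah(G(\bar x))$. Let $k>0$ be a Lipschitz constant of $G$ near $\bar x$.

Fix $x^*\in\partial_A(h\circ G)(\bar x)$, a finite-dimensional subspace $L$ and $\varepsilon>0$. For $\delta>0$, (1.1) gives $x_0\in B(\bar x,\delta)$ such that
$$u\mapsto h(G(x_0+u))-\langle x^*,u\rangle+2\delta\|u\|$$
has a local minimum on $L$ at $0$. Apply Theorem 1.6 in $L\times Z$ to the function $h(z)-\langle x^*,u\rangle+2\delta\|u\|$ and the indicator of the graph of $G(x_0+\cdot)|_L$.

We obtain $z_1\in B(G(x_0),\delta)$, $z_1^*\in\hat\partial h(z_1)$, $u_1\in\delta B_L$, and a Fréchet normal $(u^*,-w^*)$ to the graph at the point over $u_1$, with
$$\|u^*-x^*|_L\|\leqslant3\delta,\qquad\|w^*-z_1^*\|\leqslant\delta.$$
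Put $x=x_0+u_1$. Since $G$ is Lipschitz, normality gives $\langle u^*,u\rangle\leqslant d^-(w^*\circ G)(x;u)$ for $u\in L$. For small $\delta$ there is $z^*\in\Delta$ with $\|z^*-z_1^*\|\leqslant\varepsilon/(2k)$. Hence, for small $\delta$, we have $x\in B(\bar x,\varepsilon)$ and
$$\langle x^*,u\rangle\leqslant d^-(z^*\circ G)(x;u)+\varepsilon\|u\|\qquad\text{for all }u\in L.$$

As $L$ increases and $\varepsilon\downarrow0$, the net of these $z^*$ has a norm cluster point $\bar z^*\in\Delta$. Replacing $z^*$ by $\bar z^*$ changes the right-hand side by at most $k\|z^*-\bar z^*\|\|u\|$. By (1.1), $x^*\in\partial_A(\bar z^*\circ G)(\bar x)$. ∎

**Theorem 3.2.** *Let $Y$ be asymptotically $p$-smooth.*

(a) *Let $n<p-1$, let $F\colon\mathbb R^n\to Y$ be locally Lipschitz, and let $\varphi\colon\mathbb R^n\times Y\to\mathbb R$ be locally Lipschitz and convex in the second variable. For generic $v$ and all $x$,*
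$$\partial_A\big[\varphi(\cdot,F(\cdot)+v)\big](x)\subset\bigcup_{(x^*,y^*)\in\partial_A\varphi(x,F(x)+v)}\big(x^*+\partial_A(y^*\circ F)(x)\big).\tag{3.1}$$

(b) *Let $X$ be any Banach space, $F\colon X\to Y$ locally Lipschitz, and $f\colon Y\to\mathbb R$ continuous and convex. Suppose that the set of points where $F$ is not strongly compactly Lipschitzian has a $p$-thin image. For generic $v$ and all $x$,*
$$\partial_A\big[f(F(\cdot)+v)\big](x)\subset\bigcup_{y^*\in\partial f(F(x)+v)}\partial_A(y^*\circ F)(x).\tag{3.2}$$
*This applies to every locally Lipschitz $F\colon\mathbb R^n\to Y$ if $n<p-1$, or if $n=p-1$ and $Y$ has the Radon–Nikodým property.*

**Proof:** (a) Apply Theorem 2.3 to $(t,v)\mapsto\varphi(t,F(t)+v)$ on each cube $[-m,m]^n$. For generic $v$ and all $x$, the function $\varphi(x,\cdot)$ is compact at $F(x)+v$.

Let $(x_i^*,y_i^*)\in\hat\partial\varphi(x_i,y_i)$ with $(x_i,y_i)\to(x,F(x)+v)$. Then $(x_i^*)$ is bounded in $\mathbb R^n$ and $y_i^*\in\partial\varphi(x_i,\cdot)(y_i)$. By Remark (3) after Definition 1.2, a subsequence converges in norm. Proposition 3.1 with $G(x)=(x,F(x)+v)$ gives (3.1).

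(b) Where $F$ is strongly compactly Lipschitzian, Theorem 1.5 applies for every $v$. For generic $v$, Theorem 2.6 shows that $f$ is compact at $F(x)+v$ for all the other points $x$, and Proposition 3.1 applies there. The last sentence follows from the remark after Definition 2.5. ∎

For $Y=c_0$ both parts hold in every finite dimension $n$.

**Corollary 3.3.** *In $(\mathcal P_v)$ let $X=\mathbb R^n$, where $n<p-1$, or $n=p-1$ and $Y$ has the Radon–Nikodým property. For generic $v$, at every local solution $\bar x$ where the penalisation in the Introduction is exact with some constant $k>0$, there is $y^*\in k\,\partial d(\cdot,D)(G(\bar x)+v)$ with*
$$0\in\partial_Ag(\bar x)+\partial_A(y^*\circ G)(\bar x)+k\,\partial_Ad(\cdot,C)(\bar x).$$

**Proof:** Use Fermat's rule, the sum rule for locally Lipschitz functions [10], and (3.2) with $f=d(\cdot,D)$. ∎

**Theorem 3.4.** *Let $Y=\ell_p$.*

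(a) *If $n\geqslant p-1$, there are a Lipschitz $F\colon\mathbb R^n\to Y$ and a locally Lipschitz $\varphi$, convex in the second variable, such that for generic $v$ inclusion (3.1) fails at some point.*

(b) *If $n\geqslant2(p-1)$ and $(p,n)\neq(3/2,1)$, there are a Lipschitz mapping $\mathbb R^n\to Y$ and a continuous convex $f$ such that for generic $v$ inclusion (3.2) fails at some point.*

**Proof:** In case (a) put $\alpha=1$ and $V=\{0\}\times\ell_p$. In case (b) put $\alpha=2$ and $V=\mathbb R^n\times\ell_p$. In both cases $n/\alpha$ satisfies (1.2). Take $\psi$ from Proposition 2.8 with $\kappa=2^{-n-2}$, and a dense sequence $(u_i,w^i)$ in $V$.

We choose inductively $x_i\in[0,1]^n$, $r_i\in(0,1/i)$ and integers $j_1<j_2<\cdots$. We require the closed balls $B(x_i,r_i)$ to be disjoint and of measure at most $2^{-i-2}$, and
$$\psi(x_i+u_i,w^i)=\gamma(w^i),\qquad a_{j_i}(w^i)-|x_i+u_i-t_{j_i}|^\alpha\geqslant\gamma(w^i)-r_i.\tag{3.3}$$
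The earlier balls and the first condition in (3.3) exclude a set of measure at most $1/2$, so $x_i$ exists. We then choose $r_i$. Finally $j_i$ exists because $a_j(w^i)\to\gamma(w^i)$ and every tail of $(t_j)$ is dense.

Let $\beta$ be a $C^1$ function on $\mathbb R^n$ with $\beta(0)=6$ and $\beta(x)=0$ for $|x|\geqslant1$. Put
$$F(x)=\sum_ir_i\,\beta\Big(\frac{x-x_i}{r_i}\Big)e_{j_i}.$$
The supports are disjoint, so $F$ is Lipschitz. For $y^*\in\ell_p^*$ we have $\langle y^*,e_{j_i}\rangle\to0$. Hence $y^*\circ F$ is $C^1$, with zero gradient outside the open balls.

A generic $(u,w)\in V$ lies at distance less than $r_i/i$ from $(u_i,w^i)$ for infinitely many $i$. Fix such a point, and pass to a subsequence of these $i$ with $x_i\to\bar x$. The point $\bar x$ lies in none of the open balls.

Put $h(x)=\psi(x+u,F(x)+w)$, and take $x_i'$ with $|x_i'-x_i|=r_i$. By (3.3) and Proposition 2.8(a),
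$$h(x_i')\leqslant\gamma(w^i)+2r_i+o(r_i).$$
Since $a_{j_i}(w^i+6r_ie_{j_i})=a_{j_i}(w^i)+6r_i$, they also give
$$h(x_i)\geqslant\gamma(w^i)+5r_i-o(r_i).$$
So the Lipschitz modulus of $h$ at $\bar x$ is at least $3$. In $\mathbb R^n$ this modulus equals the largest norm of an element of $\partial_Ah(\bar x)$ [18, Theorem 9.13].

On the other hand, every $(x^*,y^*)\in\partial_A\psi(\bar x+u,w)$ has $|x^*|\leqslant2$ by (1.1), and $\partial_A(y^*\circ F)(\bar x)=\{0\}$. Thus (1) fails at $\bar x$ for $\psi$ composed with $x\mapsto(x,F(x))+(u,w)$. This proves (a), with $\varphi=\psi$.

For (b), identify $\mathbb R^n\times\ell_p$ with $\ell_p$ by an isomorphism. Take the inner mapping $x\mapsto(x,F(x))$ and the convex function $f(t,w)=\psi(t,w)+|t|^2$. The smooth term adds $2(\bar x+u)$ to both sides of the chain rule, so the inclusion still fails. ∎

**Remark.** In $\ell_p$, therefore, (3.1) holds generically for all data exactly when $n<p-1$. In $\ell_2$ the same is true of (3.2) exactly when $n=1$. We have not decided (3.2) in $\ell_p$ for $p-1<n<2(p-1)$, nor the endpoint cases with $p<2$ excluded above. Theorem 3.4 concerns the chain rule, and does not assert that multipliers fail to exist at a local minimiser.
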